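# Optimal Re-Weighting for Calibrated Multi-Task Learning: An Exact Criterion and a Logarithmic Barrier

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

This paper studies how far the re-weighted method of Nie, Hu and Li can be improved. That method bounds a regularizer $\sum_i f(\sigma_i(W))$ by a weighted sum of squared entries in the singular bases of the current iterate. At a full-rank iterate, the weights of entries $(i,j)$ and $(j,i)$ in any such bound must average at least $(f'(\sigma_i)+f'(\sigma_j))/(\sigma_i+\sigma_j)$. We determine exactly when this lower bound is attained. For a $C^4$ penalty $f(s)=r(s^2)$ with $r''<0$, it is attained in every dimension if and only if it is attained for $2\times2$ matrices, and this happens if and only if
$$(f'-sf'')f''''+3s(f''')^2\le0 .$$
The regularizer $\log(1+s)$ of calibrated multi-task learning passes this test, and its growth is extremal. A non-constant, continuous, concave, non-decreasing penalty of sub-logarithmic growth misses the bound by an unbounded factor. As an application, near a non-degenerate, nearly low-rank solution of the smoothed multi-task model, the new weights give a local linear rate that is uniform in the smoothing level $\varepsilon$. The local factor of the original method is $1-O(\varepsilon)$.

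## CCS CONCEPTS

• **Computing methodologies** → **Multi-task learning**; • **Mathematics of computing** → **Nonconvex optimization**.

## KEYWORDS

Multi-Task Learning, Re-weighted Method, Lower Bound, Trace Inequality.

## 1 INTRODUCTION

Low rank regularization is a standard way to share information among regression tasks. Given $K$ tasks with data $X_i\in\mathbb R^{n_i\times d}$ and $y_i\in\mathbb R^{n_i}$, Nie, Hu and Li [13] learn a matrix $W\in\mathbb R^{d\times K}$ with columns $w_i$ from the model NC-CMTL:
$$\min_W\ \sum_{i=1}^K\|X_iw_i-y_i\|_2+\mu\mathcal R(W),\qquad \mathcal R(W)=\sum_{i=1}^df(\sigma_i(W)),\tag{1}$$
where $f(s)=\log(1+s)$. Their algorithm repeatedly replaces $\mathcal R$ by a quadratic upper bound, and they extend it to every penalty $f(s)=r(s^2)$ with $r$ concave and non-decreasing. They leave its convergence speed unanalyzed.

The speed depends on how tight the quadratic bound is. The bound in [13] uses only the left singular vectors. When one singular value is small, it assigns a huge cost to rotations of the leading singular subspace, although these rotations barely affect $\mathcal R$.

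Recently, Kümmerle, Masak and Stöger [9] proved that a tighter, two-sided bound is valid for the Huber-smoothed trace norm, and that it is optimal among power means. The general framework of [13] raises a wider question: for which penalties can the overestimate be removed completely? Our contributions are as follows.

- We answer this question for all $C^4$ penalties with $r''<0$. The best conceivable entrywise weights are valid in all dimensions exactly when one scalar differential inequality holds (Theorem 1). The main tool is a sum-of-squares trace identity (Lemma 3).
- We prove a logarithmic barrier. Among non-constant, continuous, concave, non-decreasing penalties, coming within any constant factor of these weights requires at least logarithmic growth (Theorem 2). In this sense the regularizer of [13] cannot be moved closer to the rank.
- We apply the weights to the smoothed NC-CMTL model. Under explicit non-degeneracy conditions, the local rate is uniform in the smoothing level, whereas the rate of the original method degenerates (Theorem 3).

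Sect. 2 formulates the problem and describes the weights, and Sect. 3 gives the resulting algorithm. The proofs are in Sect. 4. Sect. 5 works out an example, and Sect. 6 concludes.

**Notation:** Matrices are real and $d\le K$. Table 1 lists the recurring symbols.

**Table 1: Notation**

| Notation | Description |
|---|---|
| $\sigma_1\ge\dots\ge\sigma_d$ | Singular values |
| $\langle X,Y\rangle$ | $\mathrm{Tr}(X^TY)$ |
| $[X,Y]$, $\{X,Y\}$ | $XY-YX$, $XY+YX$ |
| $h(s)$ | $f'(s)/s$ |
| $\phi(s)$ | $f(s)-sf'(s)/2$ |
| $\omega(s)$ | $f'(s)-sf''(s)$ |
| $\kappa(s)$ | $\omega(s)f''''(s)+3sf'''(s)^2$ |

## 2 RELATED WORK AND PROPOSED WEIGHTS

### 2.1 Formulation and Related Work

We call $f$ *regular* if it is $C^4$ on $(0,\infty)$, satisfies $\omega>0$ there, and has $f(0)=\lim_{s\downarrow0}f(s)\in[-\infty,\infty)$. Note that
$$h'=-\omega/s^2,\qquad \phi'=\omega/2 .\tag{2}$$
If $f(s)=r(s^2)$, then $h(s)=2r'(s^2)$. So $\omega>0$ means $r''<0$.

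**Definition 1.** Let $W^0=U\Sigma V^T$ be a full singular value decomposition. A matrix $H\in\mathbb R^{d\times K}$ is *valid* at $W^0$ if, for every $W$,
$$\mathcal R(W)\le\mathcal R(W^0)+\frac12\sum_{i,j}H_{ij}\big(\widetilde W_{ij}^2-\Sigma_{ij}^2\big),\qquad\widetilde W=U^TWV .\tag{3}$$

The proof of Lemma 4 in [13] shows that the one-sided weights $H_{ij}=h(\sigma_i)$ are valid. One-sided weights go back to [1, 3, 12], and their scalar version is half-quadratic minimization [4].

Kümmerle and Sigl [11] proposed two-sided harmonic-mean weights for Schatten-$p$ penalties, but the lemma that would give their validity has a faulty proof, as explained in [9]. The idea of taking two-sided weights from the Hessian of $\mathcal R$ appears in Kümmerle's dissertation [8] and in [10]. The latter uses geometric means for the log-determinant and defers the proof of majorization. The closest result to ours is the trace norm theorem of [9], whose proof uses a Sylvester equation and pinching. That paper also separates the local rates of one-sided and two-sided weights in terms of the dimension. We know of no earlier characterization of the penalties for which the Hessian weights are valid.

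Our proof also uses a Sylvester equation. Its reduction to truncated powers and a sum of squares is inspired by Heinävaara [6, 7], who showed that non-negativity of a fourth derivative passes from a function to its trace function.

### 2.2 Proposed Weights

For $a,b>0$, define
$$H^\star(a,b)=\frac{f'(a)+f'(b)}{a+b}.\tag{4}$$
This is the familiar curvature of a singular value function in an antisymmetric direction. Consequently, valid weights at a full-rank matrix must satisfy (Lemma 1)
$$\tfrac12(H_{ij}+H_{ji})\ge H^\star(\sigma_i,\sigma_j),\qquad i,j\le d.\tag{5}$$
The weights of [13] can exceed this bound by an arbitrary factor. For $f(s)=\log(1+s)$, $\sigma_i=1$ and $\sigma_j\to0$, their left side in (5) diverges, while the right side tends to $3/2$.

The natural candidate is therefore
$$H^\star_{ij}=H^\star(\sigma_i,\sigma_j),\qquad\text{where }\sigma_j:=\sigma_d\text{ for }j>d.\tag{6}$$
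Inequality (5) is a local condition on two singular values, whereas (3) is global and involves all of them. We will show that for regular $f$, the weights (6) are always valid precisely when $\kappa\le0$. Table 2 applies this test.

**Table 2: The criterion for five penalties ($0<p<2$, $\lambda\ge0$)**

| $f(s)$ | $\kappa(s)$ | Bound (5) always attained |
|---|---|---|
| $\log(1+s)$ | $-6(1+s)^{-6}$ | Yes |
| $\log s$ | $0$ | Yes |
| $s^p/p$ | $-2p(1-p)(2-p)^2s^{2p-5}$ | Iff $p\le1$ |
| $\lambda s+1-e^{-s}$ | $e^{-2s}(2s-1-\lambda e^s)$ | Iff $\lambda\ge2e^{-3/2}$ |
| $\lambda s+s/(1+s)$ | $12(1+s)^{-8}\big(3s-2-2\lambda(1+s)^3\big)$ | Iff $\lambda\ge2/25$ |

The last two rows give the exact amount of trace norm that must be added to the Laplace and Geman penalties.

The class described by the criterion is large. The function $x\mapsto\omega(\sqrt x)^{-2}$ has derivative $f'''/\omega^3$ at $s=\sqrt x$, and $(f'''/\omega^3)'=\kappa/\omega^4$. Thus $\kappa\le0$ says that this function is concave. Every positive concave $C^2$ function on $(0,\infty)$ arises in this way, by solving $f'-sf''=\omega$.

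## 3 OPTIMIZE THE MODEL WITH THE PROPOSED WEIGHTS

Let $f(s)=\log(1+s)$. As in the implementation of [13], we smooth both terms of (1). For $\varepsilon,\delta>0$, put
$$a_i(W)=\sqrt{\sigma_i(W)^2+\varepsilon^2},\qquad\mathcal R_\varepsilon(W)=\sum_{i=1}^df(a_i(W)),$$
$$\mathcal P(W)=\sum_{i=1}^K\sqrt{\|X_iw_i-y_i\|_2^2+\delta^2}+\mu\mathcal R_\varepsilon(W).\tag{7}$$

**Algorithm 1: Two-sided re-weighted method for (7)**

**Input:** The data $\{X_i,y_i\}$ and an initial $W$.

**Repeat:**

1. Compute $W=U\Sigma V^T$ and $a_i=a_i(W)$. Set $a_j=a_d$ for $j>d$.
2. Set $H_{ij}=H^\star(a_i,a_j)=\dfrac{2+a_i+a_j}{(1+a_i)(1+a_j)(a_i+a_j)}$.
3. Set $v_i=(\|X_iw_i-y_i\|_2^2+\delta^2)^{-1/2}$.
4. Replace $W$ by the solution of
$$\min_W\ \frac12\sum_iv_i\|X_iw_i-y_i\|_2^2+\frac\mu2\sum_{i,j}H_{ij}(U^TWV)_{ij}^2.\tag{8}$$

Using $H_{ij}=h(a_i)$ in step 2 gives the algorithm of [13].

## 4 THEORETICAL ANALYSIS

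We begin with five lemmas. The first gives the lower bounds, and the other four lead to the matching upper bound.

**Lemma 1.** *Let $W^0$ have rank $d$, let $f$ be differentiable at its singular values, and let $H$ be valid at $W^0$. Then $H_{ii}=h(\sigma_i)$ and (5) holds. If $W^0=\mathrm{diag}(a,b)$, then also*
$$2f(s)\le\phi(a)+\phi(b)+\tfrac12(H_{12}+H_{21})s^2\qquad\text{for all }s>0.\tag{9}$$

*Proof.* Equality holds in (3) at $W^0$. Varying the entry $\widetilde W_{ii}$ gives $f'(\sigma_i)=H_{ii}\sigma_i$.

Next replace a block $\mathrm{diag}(a,b)$ of $\Sigma$, in rows and columns $i,j$, by
$$\begin{pmatrix}a&t\\-t&b\end{pmatrix}.\tag{10}$$
Its singular values have sum $\sqrt{(a+b)^2+4t^2}$ and difference $|a-b|$. So each increases by $t^2/(a+b)+O(t^4)$. The left side of (3) increases by $H^\star(a,b)t^2+o(t^2)$ and the right side by $\frac12(H_{ij}+H_{ji})t^2$. This proves (5).

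Finally, (9) is (3) at $\widetilde W=\begin{pmatrix}0&s\\s&0\end{pmatrix}$. □

**Lemma 2.** *Let $f$ be regular.*

*(i) For $s\ge0$, the function $q(a,s)=\phi(a)+h(a)s^2/2$ decreases in $a$ for $a<s$ and increases for $a>s$. Moreover, $q(a,s)\ge f(s)$ for all $a>0$.*

*(ii) The function $N$ defined by $N(h(s))=s^{-2}$ is $C^3$, and*
$$N'(h(s))=\frac2{s\,\omega(s)},\qquad N'''(h(s))=\frac{2s^4\kappa(s)}{\omega(s)^5}.\tag{11}$$

*Proof.* By (2), $\partial_aq=\frac12\omega(a)(1-s^2/a^2)$. Also $q(s,s)=f(s)$ for $s>0$, and the inequality at $s=0$ follows by taking a limit.

For (ii), differentiate three times, using $h'=-\omega/s^2$ and $\omega'=-sf'''$. The intermediate formula is $N''(h(s))=2/\omega^2-2s^2f'''/\omega^3$. □

The next lemma is purely algebraic. Fix a symmetric matrix $C$, and write
$$\widehat X=\{X,C\},\qquad T(X)=CXC+\tfrac12\{X,C^2\}.$$

**Lemma 3.** *Let $A=\mathrm{diag}(a_i)$ be positive definite, let $M=\mathrm{diag}(m_i)$ be invertible, and suppose $[\widehat A,\widehat M]=0$. Then*
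$$(a_i-a_k)T(M)_{ik}=(m_i-m_k)T(A)_{ik}\qquad\text{for all }i,k,\tag{12}$$
$$\Xi:=\tfrac12\big(\{A,CMC\}-\{M,CAC\}\big)=A\,T(M)-M\,T(A).\tag{13}$$
*Let $P=\mathrm{diag}(P_i)$ with $P_i=\max(m_i,0)$, and define*
$$\dot P_{ik}=\frac{P_i+P_k}{|m_i|+|m_k|}\,T(M)_{ik},\qquad Z=T(P)-\dot P .$$
*Then*
$$\big\langle\Xi,\ CP^2C-\tfrac12\{P^2,C^2\}+\{P,\dot P\}\big\rangle=2\sum_{i,k}|m_i|\,a_kZ_{ik}^2\ \ge0.\tag{14}$$

*Proof.* Put $\chi_{ij}=a_im_j-m_ia_j$. The $(i,k)$ entries of $[\widehat A,\widehat M]$ and of $[A,T(M)]-[M,T(A)]$ both equal
$$\sum_jC_{ij}C_{jk}(\chi_{ij}+\chi_{jk}+\chi_{ik}).$$
This proves (12) and shows that $A\,T(M)-M\,T(A)$ is symmetric. In its symmetric part the terms containing $C^2$ cancel, which gives (13).

Let $R=P-M=\mathrm{diag}(R_i)$. Then $R_i\ge0$, $P_iR_i=0$ and $P_i+R_i=|m_i|$. We call $(i,k)$ of type $++$, $+-$, $-+$ or $--$ according to the signs of $m_i$ and $m_k$. For type $++$ we have $Z_{ik}=(CRC)_{ik}$, and for type $--$ we have $Z_{ik}=(CPC)_{ik}$. For type $+-$, put $\theta=T(M)_{ik}/(m_i-m_k)$. Then
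$$T(A)_{ik}=\theta(a_i-a_k),\qquad\dot P_{ik}=\theta P_i,\qquad Z_{ik}=T(P)_{ik}-\theta P_i=T(R)_{ik}+\theta R_k.\tag{15}$$

*Step 1: the right side.* Define $Y_{ik}=(P_ia_k+a_iR_k)Z_{ik}$. Since $Z$ is symmetric, the right side of (14) is $2\langle Y,Z\rangle$. We claim that
$$Y=PCRCA+ACPCR-PCACR.\tag{16}$$
This is immediate for types $++$ and $--$, and both sides vanish for type $-+$. For type $+-$, (15) gives
$$Y_{ik}=P_ia_kT(R)_{ik}+a_iR_kT(P)_{ik}-P_iR_kT(A)_{ik}.$$
The terms containing $C^2$ cancel, and (16) follows.

*Step 2: the left side.* Expanding the products gives
$$CP^2C-\tfrac12\{P^2,C^2\}+\{P,T(P)\}=(\widehat P)^2.$$
So the left side of (14) is $\langle\Xi,(\widehat P)^2\rangle-2\langle P\Xi,Z\rangle$.

By (13) and symmetry, $\Xi_{ik}=a_kT(M)_{ik}-m_kT(A)_{ik}$. It follows that
$$P_i\Xi_{ik}=(P_ia_k+a_iR_k)\dot P_{ik}-P_iP_kT(A)_{ik}.$$
Indeed, this is immediate for type $++$, follows from (15) for type $+-$, and reads $0=0$ otherwise. Multiply by $Z_{ik}$ and sum, using $PZP=PCRCP$. We obtain
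$$\langle P\Xi,Z\rangle=\langle Y,\dot P\rangle-\langle PCRCP,T(A)\rangle .$$
Since $\dot P+Z=T(P)$, the left side of (14) minus the right side equals
$$\langle\Xi,(\widehat P)^2\rangle-2\langle Y,T(P)\rangle+2\langle PCRCP,T(A)\rangle.\tag{17}$$

*Step 3: cancellation.* We show that (17) equals $\mathrm{Tr}([\widehat A,\widehat M]\,CPCP)$, which is zero. By (16), each of these four traces has the form $\sum_{i,j,k,l}C_{ij}C_{jk}C_{kl}C_{li}\,g$, with the following summands:
$$\begin{aligned}
\langle\Xi,(\widehat P)^2\rangle:&\quad g_1=\chi_{ij}(P_k+P_l)(P_l+P_i),\\
2\langle Y,T(P)\rangle:&\quad g_2=(P_iR_ja_k+a_iP_jR_k-P_ia_jR_k)(P_i+2P_l+P_k),\\
2\langle PCRCP,T(A)\rangle:&\quad g_3=P_iR_jP_k(a_i+2a_l+a_k),\\
\mathrm{Tr}([\widehat A,\widehat M]CPCP):&\quad g_4=(\chi_{ij}+\chi_{jk}+\chi_{ik})P_lP_i .
\end{aligned}$$
The product of the entries of $C$ is invariant under rotations and reflections of the cycle $(i,j,k,l)$. We may therefore relabel each monomial so that its factor $a$ has index $i$, and we may still interchange $j$ and $l$. Write $\sim$ for equality up to these operations, and put
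$$\Theta=P_iP_jP_k+P_iP_jP_l-P_jP_k^2-P_j^2P_k .$$
Using $M=P-R$ and $PR=0$, we get
$$\begin{aligned}
g_1&\sim a_i\big[\Theta-R_j(P_iP_k+P_iP_l+P_l^2-P_k^2)\big],\\
g_2&\sim a_i\big[R_j(P_iP_k+P_k^2-P_l^2)+R_k(2P_jP_l+P_iP_l)\big],\\
g_3&\sim a_i\big[2R_jP_iP_k+2R_kP_jP_l\big],\\
g_4&\sim a_i\big[\Theta-(R_j+R_k)P_iP_l\big].
\end{aligned}$$
Hence $g_1-g_2+g_3\sim g_4$, as required. □

**Lemma 4.** *Let $f$ be regular, and let $\kappa\le0$ on a compact interval $J\subset(0,\infty)$. For every symmetric $n\times n$ matrix $S$ with eigenvalues $\lambda_k$, and all $a_1,\dots,a_n\in J$,*
$$\sum_i\phi(a_i)+\frac12\sum_{i,j}H^\star(a_i,a_j)S_{ij}^2\ \ge\ \sum_k\min_{a\in J}q(a,|\lambda_k|).\tag{18}$$

*Proof.* Fix $S$. For a symmetric matrix $A$ with spectrum in $J$, let $\Gamma=f'(A)$ and let $C$ be the unique solution of $\{A,C\}=S$. This solution is symmetric. Define the continuous function
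$$Q(A)=\mathrm{Tr}\,\phi(A)+\tfrac12\langle S,\{\Gamma,C\}\rangle .$$
In any orthonormal eigenbasis of $A$, it takes the form of the left side of (18). If $A$ commutes with $S$, a common eigenbasis gives $Q(A)=\sum_kq(a_k,|\lambda_k|)$, which is at least the right side of (18).

For $\eta>0$, let $A$ minimize
$$Q_\eta(A)=Q(A)+\tfrac\eta2\mathrm{Tr}\big(\phi(A)^2\big)$$
over the compact set of symmetric matrices with spectrum in $J$. We will show that $A$ commutes with $S$. Then $Q_\eta$ is everywhere at least the right side of (18), and letting $\eta\downarrow0$ proves the lemma.

*Step 1: varying the eigenvectors.* Put $G=\{\Gamma,C\}$. For antisymmetric $\Omega$, replacing $A$ by $e^{t\Omega}Ae^{-t\Omega}$ has the same effect on $Q_\eta$ as replacing $S$ by $e^{-t\Omega}Se^{t\Omega}$. The derivative at $t=0$ is $\mathrm{Tr}(\Omega[G,S])$. Hence $[S,G]=0$.

Work in an eigenbasis of $A$. Write $a_i$ for its eigenvalues, and $h_i,\phi_i,\omega_i$ for the values at $a_i$. For $\tau\notin\{h_1,\dots,h_n\}$, put $M=\Gamma-\tau A$, so that $m_i=a_i(h_i-\tau)$. The matrices $\widehat A=S$ and $\widehat M=G-\tau S$ commute, so Lemma 3 applies.

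The symmetric matrix $\Xi=\frac12(\{A,C\Gamma C\}-\{\Gamma,CAC\})$ does not depend on $\tau$. Choose the basis within each eigenspace of $A$ so that $\Xi_{ik}=0$ whenever $i\ne k$ and $a_i=a_k$. Put
$$\xi_i=\Xi_{ii}=\sum_jC_{ij}^2a_ia_j(h_j-h_i),\qquad t_i=T(A)_{ii}=\sum_jC_{ij}^2(a_i+a_j).\tag{19}$$
Note that $\sum_i\xi_i=0$.

*Step 2: using $\kappa\le0$.* For $a_i\neq a_k$, let $\theta_{ik}=T(A)_{ik}/(a_i-a_k)$. For a $C^1$ function $g$ on $h(J)$, write $\pi_i=a_i^2g(h_i)$ and define the linear functional
$$\begin{aligned}
\mathcal S(g)={}&\sum_{i,j,k}\Xi_{ik}C_{ij}C_{jk}\Big(\pi_j-\frac{\pi_i+\pi_k}2\Big)+\sum_{i,k:\ a_i\ne a_k}\Xi_{ik}\theta_{ik}(\pi_i-\pi_k)\\
&+\sum_i\xi_i\Big(\xi_i\,g'(h_i)+\frac{2t_i\pi_i}{a_i}\Big).
\end{aligned}$$

Take $g_\tau(x)=\max(x-\tau,0)^2$. Then $\pi_i=P_i^2$ and $g_\tau'(h_i)=2P_i/a_i$. By (12), $\dot P_{ik}=\theta_{ik}(P_i-P_k)$ whenever $a_i\ne a_k$. By (13),
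$$2P_i\dot P_{ii}=2P_i(\xi_i+m_it_i)/a_i .$$
Thus $\mathcal S(g_\tau)$ is exactly the left side of (14), and $\mathcal S(g_\tau)\ge0$.

If $\tau<\min h(J)$, then $P=M$ and $Z=0$, so $\mathcal S((x-\tau)^2)=0$. These functions span the polynomials of degree at most two, so $\mathcal S$ vanishes on all such polynomials. By Taylor's formula, $N$ equals such a polynomial plus $\frac12\int_{h(J)}N'''(\tau)g_\tau\,d\tau$. Since $N'''\le0$ on $h(J)$ by (11), we conclude that $\mathcal S(N)\le0$.

For $g=N$ every $\pi_i$ equals $1$, so the first two sums vanish. Using (11), we obtain
$$\sum_i\xi_i\Delta_i\le0,\qquad\text{where }\Delta_i=\frac{2(\xi_i+\omega_it_i)}{a_i\omega_i}.\tag{20}$$

*Step 3: varying the eigenvalues.* Keep the basis fixed. Differentiating the left side of (18) and substituting $S_{ij}=(a_i+a_j)C_{ij}$ gives
$$\frac{\partial Q}{\partial a_i}=\frac{\omega_i}2-\sum_jC_{ij}^2\big[f'(a_i)+f'(a_j)-f''(a_i)(a_i+a_j)\big]=\frac{\omega_i}2(1-\Delta_i).$$
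The second equality uses $a_i\sum_jC_{ij}^2(f'(a_i)+f'(a_j))=\xi_i+f'(a_i)t_i$, which follows from (19).

Move each $a_i$ with velocity $-2\xi_i/\omega_i$. Since $h$ is decreasing, (19) gives $\xi_i\ge0$ if $a_i=\max J$, and $\xi_i\le0$ if $a_i=\min J$. So this direction is feasible. By minimality and (20),
$$0\le-\sum_i\xi_i(1-\Delta_i+\eta\phi_i)\le-\eta\sum_i\xi_i\phi_i=-\frac\eta2\sum_{i,j}C_{ij}^2a_ia_j(h_j-h_i)(\phi_i-\phi_j).$$
By (2), $(h_j-h_i)(\phi_i-\phi_j)>0$ whenever $a_i\ne a_j$. Hence $C_{ij}=0$ for all such pairs, and $A$ commutes with $S$. □

**Lemma 5.** *Let $f$ be regular, $\varepsilon\ge0$ and $W^0=U\Sigma V^T$. Put $a_i=a_i(W^0)$ for $i\le d$ and $a_j=a_d$ for $j>d$. If $a_d>0$ and $\kappa\le0$ on $[a_d,a_1]$, then for every $W$,*
$$\mathcal R_\varepsilon(W)\le\mathcal R_\varepsilon(W^0)+\frac12\sum_{i,j}H^\star(a_i,a_j)\big(\widetilde W_{ij}^2-\Sigma_{ij}^2\big).\tag{21}$$

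*Proof.* Apply Lemma 4 with $J=[a_d,a_1]$, the list $(a_1,\dots,a_d,a_1,\dots,a_K)$, and
$$S=\begin{pmatrix}\varepsilon I_d&\widetilde W\\\widetilde W^T&-\varepsilon I_K\end{pmatrix}.$$
The left side of (18) is
$$2\sum_{i\le d}q(a_i,\varepsilon)+(K-d)\,q(a_d,\varepsilon)+\sum_{i,j}H^\star(a_i,a_j)\widetilde W_{ij}^2 .$$
Squaring $S$ shows that its absolute eigenvalues are the $a_i(W)$, each twice, together with $K-d$ copies of $\varepsilon$. By Lemma 2(i) and $\varepsilon\le a_d$, the right side of (18) is at least
$$2\mathcal R_\varepsilon(W)+(K-d)\,q(a_d,\varepsilon).$$
Finally, $q(a_i,\varepsilon)=f(a_i)-h(a_i)\Sigma_{ii}^2/2$, which gives (21). □

*Remark.* Lemma 4 also covers the Huber-type smoothing $\min_{a\ge\varepsilon}q(a,s)$, provided $\kappa\le0$ on $[\varepsilon,\infty)$. Use zero diagonal blocks in $S$, the values $a_i=\max(\sigma_i,\varepsilon)$ padded by $\varepsilon$, and $J=[\varepsilon,a_1]$. For $f(s)=s$ this recovers the majorization theorem of [9]. For $f(s)=\log s$ it gives the majorization announced in [10].

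**Theorem 1.** *Let $f$ be regular and let $I\subseteq(0,\infty)$ be an open interval. The following are equivalent.*

*(a) $(f'-sf'')f''''+3s(f''')^2\le0$ on $I$.*

*(b) For all $d\le K$, the weights (6) are valid at every $W^0\in\mathbb R^{d\times K}$ whose singular values lie in $I$.*

*(c) For all $a>b$ in $I$, some valid $H$ at $\mathrm{diag}(a,b)$ has $H_{12}+H_{21}=2H^\star(a,b)$.*

*The weights in (b) are minimal: a valid $H$ with $H\le H^\star$ entrywise equals $H^\star$. If $d=K$, every symmetric valid $H$ satisfies $H\ge H^\star$ entrywise.*

*Proof.* Lemma 5 with $\varepsilon=0$ gives (a)⇒(b), and (b)⇒(c) is immediate.

Suppose that (c) holds and (a) fails. Choose $a>b$ in $I$ with $\kappa>0$ on $[b,a]$. For $t\in[-1,1]$, put
$$x(t)=\tfrac{1-t}2a+\tfrac{1+t}2b,\qquad y(t)=\tfrac{1-t}2f'(a)+\tfrac{1+t}2f'(b).$$
Then $(y/x)'=c/x^2$, where $c=\frac12ab(h(b)-h(a))>0$. So $s(t)=h^{-1}(y(t)/x(t))$ runs from $a$ to $b$, and $h(s(0))=H^\star(a,b)$. Inequality (9) at $s=s(0)$ gives
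$$\phi(a)+\phi(b)-2\phi(s(0))\ge0.\tag{22}$$

Let $n(t)=x(t)^2N(y(t)/x(t))>0$. Then $n(\pm1)=1$, and differentiation gives
$$n'''=c^3x^{-4}N'''(y/x)>0.$$
Hence $n(t)-n(-t)$ is strictly convex on $[0,1]$. It vanishes at both ends, so $n(t)<n(-t)$ for $0<t<1$. By (2), $\frac d{dt}\phi(s(t))=-c/(2n(t))$. Therefore
$$\phi(a)+\phi(b)-2\phi(s(0))=\frac c2\int_0^1\Big(\frac1{n(-t)}-\frac1{n(t)}\Big)dt<0,$$
which contradicts (22). This proves (c)⇒(a).

The claim for $d=K$ is (5). Now let $H\le H^\star$ be valid. By (5), the two matrices agree in their first $d$ columns. For $j>d$, let $\Sigma'$ be obtained from $\Sigma$ by moving $\sigma_d$ from position $(d,d)$ to $(d,j)$. This does not change the singular values, so (3) gives $H_{dj}\ge h(\sigma_d)=H^\star_{dj}$. Thus $H_{dj}=H^\star_{dj}$, and (3) is tight at $\Sigma'$.

For $i<d$, apply the perturbation (10) to $\Sigma'$ in rows $i,d$ and columns $i,j$. It gives $H_{ij}+H_{di}\ge2H^\star(\sigma_i,\sigma_d)$, so $H_{ij}=H^\star_{ij}$. □

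Nie, Hu and Li choose $\log(1+s)$ as a compromise between the trace norm and the rank. By Theorem 1 it attains (5). The next theorem shows that slower growth rules out even a constant-factor approximation of (5). It covers all bounded penalties of the stated type, including the capped trace norm [5].

**Theorem 2.** *Let $f:[0,\infty)\to\mathbb R$ be continuous, concave, non-decreasing and non-constant, and let $\Lambda\ge1$. Suppose that for all points of differentiability $a>b>0$, some valid $H$ at $\mathrm{diag}(a,b)$ satisfies $H_{12}+H_{21}\le2\Lambda H^\star(a,b)$. Then*
$$\liminf_{s\to\infty}\frac{f(s)}{\log s}>0 .$$

*Proof.* Fix a point of differentiability $b>0$ with $f'(b)>0$. At points of differentiability $a>b$, we have $H^\star(a,b)\le2f'(b)/a$ and $\phi(a)\le f(a)$. So (9) gives
$$2f(s)\le f(a)+\phi(b)+2\Lambda f'(b)\,s^2/a .\tag{23}$$
By continuity this holds for all $a>b$.

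If $f$ were bounded, letting $a\to\infty$ and then $s\to\infty$ would give $\sup f\le\phi(b)<f(b)$. Hence $f$ is unbounded.

Put $c=\phi(b)+2\Lambda f'(b)$, and choose $s_0>\max(1,b)$ with $f(s_0)\ge c+1$. Taking $a=s^2$ in (23) gives
$$f(s^2)-c\ge2(f(s)-c)\qquad\text{for }s\ge s_0.$$
Thus $f(s_0^{2^k})\ge c+2^k$ for all integers $k\ge0$. By monotonicity, $f(s)\ge c+\log s/(2\log s_0)$ for all $s\ge s_0$. □

### 4.1 Convergence of the Algorithm

We return to $f(s)=\log(1+s)$. The *local factor* of an iteration at a fixed point is the spectral radius of its derivative there.

**Theorem 3.** *Let $\delta>0$ and $0<\varepsilon\le1$.*

*(a) Algorithm 1 never increases $\mathcal P$. Its iterates are bounded, and all their limit points are stationary points of (7).*

*(b) Let $W^*$ be a stationary point of (7). Suppose that, for some $1\le\rho<d$ and positive constants $\gamma,L,s_0,\beta$, the following hold at $W^*$:*
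$$\nabla^2\mathcal P\succeq\gamma I,\qquad\max_iv_i\|X_i\|_2^2\le L,\qquad\sigma_\rho\ge s_0,\qquad a_{\rho+1}\le\beta\varepsilon .$$
*Then the local factor of Algorithm 1 is at most $1-1/\Lambda$, where*
$$\Lambda=2\beta^4+\frac{L+2\mu/s_0+2\beta^4\mu}{\gamma}.$$
*The local factor of the algorithm of [13] is at least $1-4\beta^2(L/\mu+2/s_0)\,\varepsilon$.*

*Proof.* (a) Let $\mathcal M_W$ be the Hessian of (8) when the current iterate is $W$. It is positive definite and continuous in $W$. To see the continuity, note that its regularization part sends $E$ to $\mu(f'(A)C+Cf'(B))$, where $AC+CB=E$. Here $A=(WW^T+\varepsilon^2I)^{1/2}$, and $B$ is $(W^TW+\varepsilon^2I)^{1/2}$ with all eigenvalues below $a_d$ raised to $a_d$.

By Lemma 5 and concavity of the square root, (8) plus a constant majorizes $\mathcal P$ and touches it at $W$. Hence the update is
$$W\mapsto W-\mathcal M_W^{-1}\nabla\mathcal P(W),$$
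and it decreases $\mathcal P$ by at least $\frac12\langle\nabla\mathcal P,\mathcal M_W^{-1}\nabla\mathcal P\rangle$. The sublevel sets of $\mathcal P$ are compact, so the iterates are bounded and their gradients tend to zero.

(b) Write $\mathcal G=\nabla^2\mathcal P(W^*)$ and $\mathcal M=\mathcal M_{W^*}$. For either algorithm, the derivative of the update at $W^*$ is $I-\mathcal M^{-1}\mathcal G$, and majorization gives $\mathcal G\preceq\mathcal M$. The local factor is therefore
$$1-\min_{E\ne0}\frac{\langle E,\mathcal GE\rangle}{\langle E,\mathcal ME\rangle}.\tag{24}$$

Work in the singular bases of $W^*$, and let $\Pi$ be the projection onto the entries with $i,j>\rho$. Put $\psi(s)=f(a)$, where $a=\sqrt{s^2+\varepsilon^2}$. Then
$$\psi''(s)=f'(a)\varepsilon^2/a^3+f''(a)s^2/a^2.$$
So $\psi''\ge-1$ everywhere. Since $\beta\ge1$, we also have $\psi''(s)\ge-1+1/(2\beta^4\varepsilon)$ for $|s|\le\sigma_{\rho+1}$.

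We use the Daleckii–Krein formula [2, Ch. V]. For symmetric $S$ and $F$, it states that the second derivative of $\mathrm{Tr}\,\psi(S+tF)$ at zero is, in an eigenbasis of $S$,
$$\sum_{k,l}\frac{\psi'(\lambda_k)-\psi'(\lambda_l)}{\lambda_k-\lambda_l}F_{kl}^2,$$
where the quotient is $\psi''(\lambda_k)$ if $\lambda_k=\lambda_l$. Up to a constant, $\mathcal R_\varepsilon(W)=\frac12\mathrm{Tr}\,\psi\begin{pmatrix}0&W\\W^T&0\end{pmatrix}$. As the loss is convex, we get
$$\mathcal G\succeq-\mu I+\frac{\mu}{2\beta^4\varepsilon}\Pi .$$

The weights of Algorithm 1 are at most $1/\varepsilon$ for $i,j>\rho$, and at most $2/s_0$ elsewhere. Consequently
$$\mathcal M\preceq\Big(L+\frac{2\mu}{s_0}\Big)I+\frac\mu\varepsilon\Pi\preceq\Big(L+\frac{2\mu}{s_0}\Big)I+2\beta^4(\mathcal G+\mu I)\preceq\Lambda\mathcal G .$$
By (24), this proves the first bound.

For the algorithm of [13], let $E_{1d}=1$, $E_{d1}=-1$, and let all other entries be zero. The Hessian of the loss is at most $LI$. The computation for (10), together with $|\psi'|\le1$, then gives $\langle E,\mathcal GE\rangle\le2L+4\mu/s_0$. The one-sided weights give
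$$\langle E,\mathcal ME\rangle\ge\mu h(a_d)\ge\mu/(2\beta^2\varepsilon).$$
Substituting into (24) proves the second bound. □

## 5 ILLUSTRATION

### 5.1 A Two-Task Example

The following example shows that the constants in Theorem 3(b) can stay fixed as $\varepsilon\to0$. Let $d=K=2$, $\mu=6/5$ and $0<\delta\le1$. Let $X_1=X_2$ be $I_2$ with a zero row appended, and take
$$y_1=(1+z,\,0,\,\sqrt{1-\delta^2})^T,\qquad y_2=(0,\,0,\,\sqrt{1-\delta^2})^T,$$
where $z/\sqrt{1+z^2}=\mu\psi'(1)$.

Then $W^*=\mathrm{diag}(1,0)$ is stationary and $v_2=1$. As $\varepsilon\to0$, we have $z\to3/4$ and $v_1\to4/5$. The operators $\mathcal G$ and $\mathcal M$ are diagonal in the four entries, so each entry has its own factor. Table 3 lists them.

**Table 3: Curvatures and local factors as $\varepsilon\to0$**

| Entry | $\mathcal G$ | Factor of [13] | Factor of Algorithm 1 |
|---|---|---|---|
| $(1,1)$ | $53/250$ | $297/350$ | $297/350$ |
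| $(1,2)$ | $8/5$ | $0$ | $3/7$ |
| $(2,1)$ | $7/5$ | $1-\frac76\varepsilon+O(\varepsilon^2)$ | $6/13$ |
| $(2,2)$ | $1+\mu h(\varepsilon)$ | $0$ | $0$ |

For small $\varepsilon$, the hypotheses of Theorem 3(b) hold with $\rho=L=s_0=\beta=1$ and $\gamma=1/5$. The slow entry of the original method is $(2,1)$, which rotates the feature direction shared by the tasks.

### 5.2 Computational Complexity

The tighter weights have a cost: problem (8) no longer separates over the tasks. It is a positive definite linear system in $dK$ unknowns. The columns of $H$ with index at least $d$ are identical, so a thin singular value decomposition suffices. One conjugate gradient step then costs $O(d^2K+d\sum_in_i)$. Theorem 3 concerns outer iterations with exact solves, and we make no claim about total running time.

## 6 CONCLUSION

We have characterized the regular penalties for which entrywise re-weighting attains its second-order lower bound. A single fourth-order inequality decides the question in every dimension, and every failure is already visible on $2\times2$ matrices. The regularizer of NC-CMTL attains the bound, and it has the slowest order of growth that permits this among the concave penalties of Theorem 2.

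Our optimality statements concern the unsmoothed regularizer and bounds of the form (3). For $\varepsilon>0$ we prove that the weights are valid, but not that they are minimal. Determining the best weights for a general penalty that violates the criterion is a natural next step.
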